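# Sharp Lower Bounds for the Inertial Contraction-Type Method on Nondegenerate Sparse Non-Lipschitz Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babu, Irfan, Yao and Zhao proposed an inertial contraction-type method for monotone inclusions without Lipschitz continuity, and asserted a linear rate under strong monotonicity. We determine its speed on a class containing one of their test problems, least squares with an $\ell_1+\ell_\alpha$ penalty, $1<\alpha<2$. Consider any instance whose solution is strictly complementary and has both zero and nonzero entries. Under explicit conditions on the inertia, the worst starting point in a bounded neighborhood of the solution needs $\Theta(\varepsilon^{-(2-\alpha)/(\alpha-1)})$ iterations to reach accuracy $\varepsilon$. The same holds for Tseng's method, while the classical twin method, with the same line search and one more resolvent, needs $O(\log(1/\varepsilon))$.

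The slowdown also occurs along single trajectories. With the experimental parameters of Babu et al., $\alpha=3/2$ and at most 15% nonzero entries, an open set of starting points has error of exact order $1/k$. Without inertia, and with backtracking factor and tolerance close enough to one, Tseng's method and the under-relaxed contraction method have error of exact order $k^{-(\alpha-1)/(2-\alpha)}$ from a set of starting points of density one at the solution.

**Keywords:** monotone inclusion; contraction method; Tseng's method; Armijo line search; lower bound; support identification

**Mathematics Subject Classification:** 47J25; 65K15; 90C25

## 1 Introduction

Many models in sparse recovery lead to the monotone variational inclusion problem
$$\text{find } u^*\in\mathbb R^d \text{ such that } 0\in\mathcal Au^*+\mathcal Bu^*,\tag{1}$$
where $\mathcal A$ is maximal monotone and $\mathcal B$ is monotone and continuous. Splitting methods use the resolvent $J_{t\mathcal A}=(I+t\mathcal A)^{-1}$. At a point $w$ and for a step $t>0$, they compute
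$$v=J_{t\mathcal A}(w-t\mathcal Bw),\qquad e=w-v,\qquad \phi=e-t(\mathcal Bw-\mathcal Bv).\tag{2}$$
The Armijo line search tries $t=s,s\mu,s\mu^2,\dots$ and accepts the first step $t=\lambda$ with
$$t\|\mathcal Bw-\mathcal Bv\|\le\sigma\|e\|.\tag{3}$$

Tseng's method [12] then moves to
$$u^+=w-\phi.\tag{4}$$
The projection and contraction methods of He [5], Solodov and Tseng [10] and Sun [11], extended to inclusions by Zhang and Wang [14], use
$$u^+=w-\gamma\delta\phi,\qquad \delta=\langle e,\phi\rangle/\|\phi\|^2,\qquad \gamma\in(0,2).\tag{5}$$
When $\mathcal A$ is a subdifferential, (5) has a twin with the same step length:
$$u^+=J_{\gamma\delta\lambda\mathcal A}(w-\gamma\delta\lambda\mathcal Bv).\tag{6}$$
For Lipschitz variational inequalities, Cai, Gu and He [3] proved the same ergodic rate for (5) and (6). He, Wang and Yang [6] compared the two classes and explained why the second is usually faster.

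Recently, Babu, Irfan, Yao and Zhao [2] combined (3) and (5) with inertia. They assert that for continuous $\mathcal B$ the accepted steps are bounded away from zero [2, Proposition 3], and deduce linear convergence when $\mathcal A$ is strongly monotone [2, Section 4]. One of their test problems is
$$\min_{u\in\mathbb R^d}\ \frac12\|Qu-f\|^2+\frac\kappa\alpha\sum_{i=1}^d|u_i|^\alpha+\rho\|u\|_1,\qquad 1<\alpha<2,\tag{7}$$
where $\mathcal B$ is the gradient of the first two terms. This operator is locally Hölder continuous with exponent $\nu=\alpha-1$.

Two lines of work bear on this problem. Upper bounds for Hölder operators were given by Dang and Lan [4], Zhang [15] and Yoon et al. [13]. Under strong monotonicity, estimates like those of [13] give the error $O(k^{-1/p})$, where
$$p=\frac{1-\nu}{\nu}=\frac{2-\alpha}{\alpha-1}.$$
On the other hand, Liang, Fadili and Peyré [7] showed that forward-backward methods identify the support of a nondegenerate solution and then converge linearly. In (7), $\mathcal B$ is smooth along that support, and the points $v$ do identify it. One might therefore expect the linear rate of [2] to hold on all but exceptional instances. Lower bounds over a whole problem class, as in [8, 9], use specially built instances and do not decide this question.

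We show that the Hölder bound is attained on every nondegenerate instance, in the sense of Definition 1.

* Under the inertia conditions of Assumption 1, both (4) and (5) need $\Theta(\varepsilon^{-p})$ iterations from the worst starting point, while (6) needs $O(\log(1/\varepsilon))$ (Theorems 1 and 2). The lower bound covers all parameters allowed in [2].
* If the solution is sparse enough and the parameters pass a scalar test, an open set of trajectories of (5) has error of exact order $k^{-1/p}$ (Theorem 3). The experimental parameters of [2] pass this test for $\alpha=3/2$.
* Without inertia, and under an explicit condition on the line search, the same exact order holds for (4), and for (5) with $\gamma<1$, from a set of starting points of density one at $u^*$ (Theorem 4).

The upper bounds follow known arguments; the lower bounds are our contribution. They refute the two assertions of [2] mentioned above. To our knowledge, they also give the first exponential separation between (5) and (6) on strongly monotone problems.

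The mechanism is as follows. With step $\lambda$, a coordinate that should vanish is attracted to $\pm(\kappa\lambda)^{1/(1-\nu)}$, where its component of $\phi$ is nearly zero. While it stays there, it makes the line search reject every larger step.

Section 2 describes the problem class and the line search. Section 3 determines the iteration complexity, and Section 4 treats single trajectories. Section 5 verifies the scalar test in examples.

## 2 Preliminaries

Let $h(u)_i=\operatorname{sgn}(u_i)|u_i|^\nu$. We study (1) with
$$\mathcal A=\partial g,\quad g=\rho\|\cdot\|_1+\tfrac\beta2\|\cdot\|^2,\qquad \mathcal B=\mathcal G+\kappa h,\tag{8}$$
where $\rho,\kappa>0$, $\beta\ge0$, and $\mathcal G:\mathbb R^d\to\mathbb R^d$ is monotone and $C^1$. Problem (7) has $\beta=0$ and $\mathcal Gu=Q^{\top}(Qu-f)$. On bounded sets, $\mathcal B$ is $\nu$-Hölder and strongly monotone. Since $\mathcal A+\mathcal B$ is maximal monotone and coercive, it has exactly one zero $u^*$.

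Positive constants $c,C$ may depend on the instance and the parameters, and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. For $x,y\in\mathbb R^n$ and $t\ge0$:

* (I) $\|x+t(x-y)\|^2=(1+t)\|x\|^2-t\|y\|^2+t(1+t)\|x-y\|^2$;
* (II) $\|x-ty\|^2\ge(1-t)\|x\|^2-t(1-t)\|y\|^2$;
* (III) $\|y\|^\nu\le\|h(y)\|\le n^{(1-\nu)/2}\|y\|^\nu$.

For $0<t\le s$, the definition and nonexpansiveness of the resolvent give
$$\phi/t-\mathcal Bv\in\mathcal Av,\qquad \|v-u^*\|\le\|w-u^*\|+s\|\mathcal Bw-\mathcal Bu^*\|.\tag{9}$$
An accepted step satisfies $\|e-\phi\|\le\sigma\|e\|$. Hence, if $e\ne0$,
$$(1-\sigma)\|e\|\le\|\phi\|\le(1+\sigma)\|e\|,\qquad \frac{1-\sigma}{(1+\sigma)^2}\le\delta\le\frac1{1-\sigma}.\tag{10}$$

**Definition 1.** Let $T=\{i:u_i^*\ne0\}$, $Z=\{i:u^*_i=0\}$ and $n=|Z|$. The instance is *nondegenerate* if $T$ and $Z$ are nonempty and $|(\mathcal Gu^*)_i|<\rho$ for all $i\in Z$.

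**Remark 1.** In (7), these strict inequalities hold for almost every $Q$. Indeed, if $u_i^*=0$, then $Qu^*-f$ is the residual of the problem with column $i$ deleted. Given the other columns, equality confines column $i$ to at most two hyperplanes.

Write $w=u^*+(x,y)$ with $x\in\mathbb R^T$ and $y\in\mathbb R^Z$. The map $\mathcal B_0w=\mathcal Bw-(0,\kappa h(y))$ is $C^1$ near $u^*$. Let $K$ be its $d\times|T|$ derivative with respect to $x$ at $u^*$, and let $K_T$ be the block of rows indexed by $T$. Both $K_T$ and $M=K_T+\beta I$ have positive definite symmetric part. The residual on the support is
$$r(w):=(\mathcal Bw)_T+\beta w_T+\rho\operatorname{sgn}(u^*_T)=Mx+o(\|x\|)+O(\|y\|).\tag{11}$$

**Lemma 1.** *The line search terminates, and $\lambda\ge c\|w-u^*\|^p$ for $w$ in any bounded set.*

*Proof.* If $w=u^*$, then $s$ is accepted. If a step $t$ is rejected, then $\sigma\|e\|<Ct\|e\|^\nu$, so $\|e\|\le Ct^{1/(1-\nu)}$. By (9) and strong monotonicity,
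$$c\|v-u^*\|\le\|\phi\|/t\le(1+\sigma^{-1})\|\mathcal Bw-\mathcal Bv\|\le Ct^{1/p}.$$
Thus rejection implies $\|w-u^*\|\le Ct^{1/p}$, which gives both claims. ∎

**Lemma 2.** *Let the instance be nondegenerate and put $\tilde t=t/(1+\beta t)$. As $w\to u^*$, uniformly over the steps $t$ tried by the line search, we have $\|y\|=o(t)$ and*
$$e=(\tilde t\,r(w),\,y),\tag{12}$$
$$\mathcal Bw-\mathcal Bv=(0,\kappa h(y))+\tilde tKr(w)+o(t\|r(w)\|)+O(\|y\|).\tag{13}$$

*Proof.* The resolvent is soft thresholding at level $t\rho$, followed by division by $1+\beta t$. By (9), $v\to u^*$ uniformly in $t\le s$. Thus $v_T$ has the signs of $u^*_T$, which gives $e_T=\tilde tr(w)$.

Choose $\epsilon_0>0$ with $|(\mathcal Bw)_i|\le\rho-\epsilon_0$ for $i\in Z$ and $w$ near $u^*$. Then $v_Z=0$ whenever $\|y\|\le\epsilon_0t$. This inequality holds for $t=s$. If it holds for a rejected step $t$, then
$$\|y\|/t\le\|e\|/t<\|\mathcal Bw-\mathcal Bv\|/\sigma=o(1),$$
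so it also holds for $\mu t$. Induction gives (12) and $\|y\|=o(t)$. Finally, (13) follows because $v_Z=0$ and $\mathcal B_0$ is $C^1$. ∎

## 3 Iteration Complexity

This section treats the three methods together. The variant IFB is the algorithm of [2].

**Algorithm 1.**

**Initializing:** Choose $s>0$, $\mu,\sigma\in(0,1)$, $\gamma\in(0,2)$, inertial parameters $\vartheta_k$, and $u_0,u_1\in\mathbb R^d$. For $k\ge1$:

**Step 1:** Set $w_k=u_k+\vartheta_k(u_k-u_{k-1})$.

**Step 2:** Run the line search (3) at $w_k$ to obtain $\lambda_k,v_k,\phi_k$. If $\phi_k=0$, then $w_k=u^*$; set $u_{k+1}=w_k$ and stop.

**Step 3:** Compute $u_{k+1}$ by (5) (**IFB**), by (4) (**FBF**), or by (6) (**TWIN**).

Put $\omega=\gamma\delta$ for IFB and TWIN. For FBF put $\omega=\gamma=1$. By (10), $\omega$ lies in a fixed compact subinterval of $(0,\infty)$.

**Assumption 1.**

* (A1) The operators have the form (8).
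* (A2) The instance is nondegenerate.
* (A3) $0\le\vartheta_k\le\vartheta\le\frac12\min\{1,2-\gamma\}$.
* (A4) $\sum_k|\vartheta_{k+1}-\vartheta_k|<\infty$ and $\vartheta(1+\vartheta)<E(1-\vartheta)^2$, where $E=\frac{2-\gamma}\gamma$ for IFB, $E=\frac{1-\sigma}{1+\sigma}$ for FBF, and $E=\frac{2-\gamma}2$ for TWIN.

**Remark 2.** The bound on the inertia in [2] is $\vartheta<\mathcal E/(\mathcal E+\max\{1,\mathcal E\})$ with $\mathcal E\le(2-\gamma)/\gamma$, and it implies (A3). Condition (A4) is needed only for upper bounds. Both conditions hold when $\vartheta_k\equiv0$.

**Lemma 3.** *Assume (A1) and let $0<E'<E$. For $w$ in a bounded set, each method satisfies*
$$\|u^+-u^*\|^2\le\|w-u^*\|^2-E'\|u^+-w\|^2-c\lambda\|w-u^*\|^2.\tag{14}$$

*Proof.* Let $\Gamma=2\omega\langle e,\phi\rangle-\omega^2\|\phi\|^2$. For IFB and TWIN, $\Gamma=\frac{2-\gamma}\gamma\|\omega\phi\|^2$. For FBF, $\Gamma\ge(1-\sigma^2)\|e\|^2$. In all cases,
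$$\Gamma=\|e\|^2-\|e-\omega\phi\|^2\ge c\|e\|^2.\tag{15}$$
We claim that
$$\langle w-u^+,u^+-u^*\rangle\ge\omega\langle\phi,u^+-v\rangle+c\lambda\|v-u^*\|^2.$$
For IFB and FBF this follows from $w-u^+=\omega\phi$, (9) and strong monotonicity. For TWIN, the vectors
$$(w-u^+)/(\omega\lambda)-\mathcal Bv,\qquad \phi/\lambda-\mathcal Bv,\qquad -\mathcal Bu^*$$
are subgradients of $g$ at $u^+,v,u^*$. Evaluate the three subgradient inequalities at $u^*,u^+,v$, respectively, add them, and use strong monotonicity of $\mathcal B$.

Expanding the squares now gives
$$\|w-u^*\|^2-\|u^+-u^*\|^2\ge\Gamma+\|w-u^+-\omega\phi\|^2+c\lambda\|v-u^*\|^2.$$
The first two terms on the right sum to at least $E\|u^+-w\|^2$; use (10) for FBF and Cauchy–Schwarz for TWIN. They also sum to at least $c\|e\|^2$. A convex combination of these two bounds, together with $\lambda\le s$, proves (14). ∎

The next theorem combines the inertial energy of Alvarez and Attouch [1], a Hölder step estimate as in [13], and identification as in [7].

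**Theorem 1.** *Under Assumption 1, uniformly over bounded sets of starting points, all three methods satisfy $\|u_k-u^*\|\le Ck^{-1/p}$, and TWIN satisfies $\|u_k-u^*\|\le C(1-c)^k$.*

*Proof.* Choose $E'<E$ for which the inequality in (A4) still holds. Put $X_k=\|u_k-u^*\|^2$, $D_k=\|u_k-u_{k-1}\|^2$ and
$$V_k(t)=X_k-tX_{k-1}+E'(1-t)D_k.$$
This is a quadratic form in $u_k-u^*$ and $u_k-u_{k-1}$, with leading coefficient $1-t$ and determinant $E'(1-t)^2-t$. Hence $V_k(t)\asymp X_k+D_k$ uniformly for $t\in[0,\vartheta]$. By (I), (II) and (14),
$$V_{k+1}(\vartheta_k)\le V_k(\vartheta_k)-\big[E'(1-\vartheta_k)^2-\vartheta_k(1+\vartheta_k)\big]D_k-c\lambda_k\|w_k-u^*\|^2.$$
Also, $V_{k+1}(\vartheta_{k+1})\le(1+C|\vartheta_{k+1}-\vartheta_k|)V_{k+1}(\vartheta_k)$. Dividing $V_k(\vartheta_k)$ by the bounded product $\prod_{j<k}(1+C|\vartheta_{j+1}-\vartheta_j|)$ gives numbers $W_k\asymp X_k+D_k$ with
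$$W_{k+1}\le W_k-c\big(D_k+\lambda_k\|w_k-u^*\|^2\big).\tag{16}$$
The weaker inequality $W_{k+1}\le W_k$ needs no boundedness assumption. It bounds the iterates, so the constant in (16) is uniform.

By Lemma 1, $W_{k+1}\le W_k-cW_k^{1+p/2}$. Therefore $W_{k+1}^{-p/2}\ge W_k^{-p/2}+c$, which proves the first claim.

For TWIN, Lemma 2 gives $\|(w_k)_Z\|=o(\lambda_k)$, and $\mathcal Bv_k\to\mathcal Bu^*$. By (A2), the thresholding in (6) gives $(u_{k+1})_Z=0$ for all large $k$. Eventually, then, $w_k$ and all its trial points vanish on $Z$. On such points near $u^*$, $\mathcal B=\mathcal B_0$ is Lipschitz, so $\lambda_k\ge c$. Now (16) gives $W_{k+1}\le(1-c)W_k$. ∎

We turn to lower bounds for IFB and FBF. For $\lambda\in\{s\mu^j:j\ge0\}$ put
$$a_\lambda=(\kappa\lambda)^{1/(1-\nu)},\qquad b_\lambda=a_\lambda/\lambda=\kappa a_\lambda^\nu\asymp\lambda^{1/p}.$$
The *$\lambda$-coordinates* $(R,Y)$ of a point $w$ are defined by
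$$w=u^*+(b_\lambda M^{-1}R,\ a_\lambda Y).\tag{17}$$
Define
$$\Psi(R,Y)=\sigma^2(\|R\|^2+\|Y\|^2)-\|h(Y)\|^2,\qquad \Delta(R,Y)=\frac{\|R\|^2+\langle Y,Y-h(Y)\rangle}{\|R\|^2+\|Y-h(Y)\|^2}.$$
For FBF, replace $\Delta$ by $1$.

**Lemma 4.** *Assume (A1) and (A2). Let the $\lambda$-coordinates of $w$ range over a compact set on which $R\ne0$. The following hold uniformly as $\lambda\to0$.*

*(a) All steps larger than $\lambda$ are rejected, provided that on this set*
$$\|h(Y)\|^2>\sigma^2(\|R\|^2+\mu^2\|Y\|^2),\qquad \min_{0\le t\le s}\|(0,h(Y))+tKR\|>\sigma\|R\|.\tag{18}$$

*(b) If $\lambda$ is tried, acceptance implies $\Psi\ge-o(1)$, and rejection implies $\Psi\le o(1)$.*

*(c) If the line search returns $\lambda$, then $\|e\|\asymp a_\lambda$, and the coordinates of $u^+$ satisfy*
$$\begin{gathered}Y^+=Y-\gamma\Delta(R,Y)(Y-h(Y))+o(1),\\ \|R^+-R\|\le C\lambda,\qquad \|R^+\|^2\le\|R\|^2-c\lambda.\end{gathered}\tag{19}$$

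*Proof.* We have $r(w)=b_\lambda(R+o(1))$, $\kappa h(y)=b_\lambda h(Y)$ and $y=\lambda b_\lambda Y$. By Lemma 2, for a tried step $t\ge\lambda$, the test (3) divided by $tb_\lambda$ reads
$$\|(0,h(Y))+\tilde tKR\|\le\sigma\Big\|\Big(\frac{R}{1+\beta t},\frac\lambda tY\Big)\Big\|+o(1).\tag{20}$$
If $t>\lambda$, then $\lambda/t\le\mu$. By the first inequality in (18), there is a fixed $t_0>0$ such that (20) fails for $\lambda<t\le t_0$. For $t>t_0$ we have $\lambda/t=o(1)$, and (20) fails by the second inequality. This proves (a). Taking $t=\lambda$ proves (b).

For $t=\lambda$, Lemma 2 also gives
$$e/a_\lambda=(R,Y)+o(1),\qquad \phi/a_\lambda=(R,Y-h(Y))+o(1).$$
Thus $\omega=\gamma\Delta+o(1)$, which yields the formula for $Y^+$. Moreover, $R^+=R-\lambda\omega(MR+o(1))$. Since $\langle MR,R\rangle\ge c$, (19) follows. ∎

Let $(R_k,Y_k)$ and $(\bar R_k,\bar Y_k)$ be the $\lambda$-coordinates of $u_k$ and $w_k$. The next lemma shows that each sign vector attracts $Y_k$.

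**Lemma 5.** *Assume (A1)–(A3). There are $c_0>0$ and $\bar\theta<1$ with the following property. Let $S\in\{\pm1\}^Z$ and*
$$N_k=\|Y_k-S\|+c_0\|Y_k-Y_{k-1}\|.$$
*Let $\bar R_k$ range over a compact set not containing zero. For sufficiently small $\eta>0$, and then sufficiently small $\lambda$, the conditions $N_k<\eta$ and $\lambda_k=\lambda$ imply*
$$N_{k+1}\le\bar\theta N_k+o(1)<\eta,\qquad \|R_{k+1}-R_k\|\le\tfrac12\|R_k-R_{k-1}\|+C\lambda.\tag{21}$$

*Proof.* At $Y=S$ we have $\Delta=1$, and $Y-h(Y)$ vanishes with derivative $(1-\nu)I$. Put $\theta=1-\gamma(1-\nu)\in(-1,1)$. By (19),
$$Y_{k+1}-S=\theta(Y_k-S)+\theta\vartheta_k(Y_k-Y_{k-1})+O(N_k^2)+o(1).$$
Consequently,
$$N_{k+1}\le\big(|\theta|+c_0(1-\theta)\big)\|Y_k-S\|+(1+c_0)|\theta|\vartheta\|Y_k-Y_{k-1}\|+O(N_k^2)+o(1).$$
It suffices to find $c_0<(1-|\theta|)/(1-\theta)$ with $|\theta|\vartheta<c_0/(1+c_0)$. At the limiting value of $c_0$, the last fraction is $1/2$ if $\theta\ge0$, and it is $(1+\theta)/2>(2-\gamma)/2$ if $\theta<0$. By (A3), a slightly smaller $c_0$ works. The second estimate in (21) follows from (19) and $\vartheta_k\le1/2$. ∎

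Fix a bounded neighborhood $U$ of $u^*$, and define
$$\mathcal N(\varepsilon)=\sup_{u_0,u_1\in U}\ \min\{k\ge1:\|u_k-u^*\|\le\varepsilon\}.$$

**Theorem 2.** *Assume (A1)–(A3), and consider IFB or FBF. For every sufficiently small $\varepsilon>0$, there is a nonempty open set of starting pairs within distance $C\varepsilon$ of $u^*$ for which*
$$\min\{\|u_k-u^*\|,\|v_k-u^*\|\}>\varepsilon\qquad(1\le k\le c\,\varepsilon^{-p}).$$
*If (A4) also holds, then $\mathcal N(\varepsilon)\asymp\varepsilon^{-p}$.*

*Proof.* Choose $R^*$ with
$$n(\sigma^{-2}-1)<\|R^*\|^2<n(\sigma^{-2}-\mu^2).$$
Choose $S\in\{\pm1\}^Z$ with $\langle(0,S),KR^*\rangle\ge0$. Then $\Psi(R^*,S)>0$, and the first inequality in (18) holds at $(R^*,S)$. So does the second, since
$$\|(0,S)+tKR^*\|^2\ge n>\sigma^2\|R^*\|^2\qquad(t\ge0).$$
These inequalities persist nearby. Fix a small $\eta<\|R^*\|/2$. By Lemma 4, for small $\lambda$ the line search returns $\lambda$ whenever $N_k<\eta$ and $\|\bar R_k-R^*\|\le\eta$.

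Start in the open set
$$N_1<\eta,\qquad \|R_1-R^*\|<\eta/2,\qquad \|R_1-R_0\|<\lambda.$$
Induction with (21) shows that, for $k\le c/\lambda$, we have $N_k<\eta$ and $\|R_k-R_{k-1}\|\le C\lambda$, and that $R_k$ and $\bar R_k$ stay within $\eta$ of $R^*$. During this time $u_k$ and $w_k$ are at distance of order $b_\lambda$ from $u^*$. So is $v_k$, because $\|w_k-v_k\|\asymp a_\lambda=o(b_\lambda)$.

Take the smallest grid value $\lambda$ for which the resulting lower bound $cb_\lambda$ exceeds $\varepsilon$. Then $\lambda\asymp\varepsilon^p$, which proves the first claim. Theorem 1 gives the matching upper bound. ∎

**Remark 3.** Under Assumption 1, TWIN has $\mathcal N(\varepsilon)=O(\log(1/\varepsilon))$. The separation therefore holds on each nondegenerate instance. Returning $v_k$, which has the correct support, does not remove it.

## 4 Sublinear Convergence

The starting points in Theorem 2 depend on $\varepsilon$. We now construct trajectories that remain slow forever. This requires control of the iterations just after the step drops from $\lambda$ to $\mu\lambda$. For IFB, they follow a scalar recursion that involves the instance only through $\nu$.

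Suppose that $\vartheta_k\to\bar\vartheta$. Put $\xi_{-1}=\xi_0=\mu^{-1/(1-\nu)}$ and $P=\xi_0^\nu\sqrt{\sigma^{-2}-1}$. For $i\ge0$ define
$$\begin{gathered}\zeta_i=\xi_i+\bar\vartheta(\xi_i-\xi_{i-1}),\qquad \xi_{i+1}=F(\zeta_i),\\ F(\zeta)=\zeta-\gamma\,\frac{P^2+\zeta D}{P^2+D^2}\,D,\qquad D=\zeta-h(\zeta).\end{gathered}\tag{22}$$

**Assumption 2.**

* (B1) $\vartheta_k\to\bar\vartheta$, and $\xi_i$ converges to $1$ or to $-1$.
* (B2) Every $\zeta\in\Sigma:=\{1\}\cup\{\zeta_i:i\ge1\}$ satisfies
$$\sigma^2(P^2+\mu^2\zeta^2)<|\zeta|^{2\nu}<\sigma^2(P^2+\zeta^2).$$

Under this assumption, $\tau:=1-\sigma^2P^2/\min_{\zeta\in\Sigma}|\zeta|^{2\nu}$ is positive.

**Theorem 3.** *Assume (A1)–(A3), Assumption 2 and $|T|<\tau n$. Every neighborhood of $(u^*,u^*)$ contains a nonempty open set of starting pairs from which IFB satisfies*
$$\lambda_k\asymp k^{-1},\qquad \|u_k-u^*\|\asymp\|v_k-u^*\|\asymp k^{-1/p},\qquad \|w_k-v_k\|\asymp k^{-1/(1-\nu)}.$$

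*Proof.* **Step 1: choice of signs.** Let $\Pi$ be the orthogonal projector onto the range of $K$. The mean of $\|\Pi(0,S)\|^2$ over $S\in\{\pm1\}^Z$ is at most $\operatorname{tr}\Pi=|T|$. Fix $S$ with $\|\Pi(0,S)\|^2\le|T|$. Then, for all $\zeta,t,R$,
$$\|(0,h(\zeta S))+tKR\|^2\ge(n-|T|)|\zeta|^{2\nu}.$$
Put
$$\ell_0=\sqrt{n(\sigma^{-2}-1)},\qquad \ell_1=\sqrt n\,P=\xi_0^\nu\ell_0>\ell_0.$$
By (B2) and $|T|<\tau n$, condition (18) holds at $(R,\pm\zeta S)$ whenever $\|R\|\le\ell_1$ and $\zeta\in\Sigma$. If $\|R\|=\ell_1$, then also $\Psi>0$ there. These sets are compact, so the inequalities persist on neighborhoods of them.

Fix a small $\eta>0$. Call an index $k$ *$\lambda$-trapped* if, in $\lambda$-coordinates and with $N_k$ defined using $S$ or $-S$,
$$N_k<\eta,\qquad \big|\|R_k\|-\ell_1\big|<\eta,\qquad \|R_k-R_{k-1}\|<\lambda^{2/3}.$$
We show that for all small $\lambda$, a $\lambda$-trapped index $k_0$ is followed by a $\mu\lambda$-trapped index $k_2$ with $k_2-k_0\asymp1/\lambda$. By symmetry, assume that the sign vector at $k_0$ is $S$.

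**Step 2: iterations with step $\lambda$.** Let $k_1\le\infty$ be the first index $k\ge k_0$ with $\lambda_k\ne\lambda$. We prove by induction that for $k_0\le k\le k_1$,
$$N_k<\eta,\qquad \|R_k-R_{k-1}\|\le2^{k_0-k}\lambda^{2/3}+C\lambda,\qquad \ell_0/2\le\|\bar R_k\|\le\ell_1+2\eta.\tag{23}$$
These bounds hold at $k_0$. Whenever they hold,
$$\Psi(\bar R_k,\bar Y_k)=\sigma^2(\|R_k\|^2-\ell_0^2)+O(N_k)+o(1).\tag{24}$$

Suppose that (23) holds up to an index $k<k_1$. Lemma 5 gives the first two bounds at $k+1$. Acceptance of $\lambda$ and (24) give $\|R_k\|^2\ge\ell_0^2-C\eta-o(1)$, hence the lower bound on $\|\bar R_{k+1}\|$.

For the upper bound, put $I_k=\|R_k\|^2-\|R_{k-1}\|^2$. By (I), (19) and (23),
$$I_{k+1}\le\vartheta_kI_k+O(\lambda^{4/3})-c\lambda\le\tfrac12\max\{I_k,0\}-\tfrac c2\lambda.$$
Since $I_{k_0}=O(\lambda^{2/3})$, summation gives
$$\|R_{k+1}\|^2\le\|R_{k_0}\|^2+O(\lambda^{2/3})-\tfrac c2\lambda(k+1-k_0).$$
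This completes the induction and shows that $k_1-k_0\le C/\lambda$.

By Lemma 4(a), the step $\lambda$ is tried at $k_1$, so it is rejected there. By (24), $\|R_{k_1}\|^2\le\ell_0^2+C\eta+o(1)$. For small $\eta$, the point $R_k$ has therefore moved by at least $(\ell_1-\ell_0)/2$. Now (23) gives $k_1-k_0\ge c/\lambda$.

Iterating (21) over this long interval gives $N_{k_1-1}+N_{k_1}=o(1)$ and $\|R_{k_1}-R_{k_1-1}\|=O(\lambda)$. Applying (24) to the acceptance at $k_1-1$ and the rejection at $k_1$ yields $\|R_{k_1}\|=\ell_0+o(1)$. Since $k_1\ge c/\lambda$, we also have $\vartheta_k=\bar\vartheta+o(1)$ for $k\ge k_1$.

**Step 3: the change of step.** Pass to $\mu\lambda$-coordinates. This multiplies $Y$ by $\xi_0$ and $R$ by $\xi_0^\nu$. Thus $Y_{k_1-1}$ and $Y_{k_1}$ both equal $\xi_0S+o(1)$, and $\|R_{k_1}\|=\ell_1+o(1)$. The step $\mu\lambda$ is tried at $k_1$. It is accepted, because
$$\Psi(\bar R_{k_1},\bar Y_{k_1})=n\sigma^2(\xi_0^2-\xi_0^{2\nu})+o(1)$$
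and $\xi_0>1$.

Let $\xi_\infty=\lim\xi_i$. Choose $i_0$, independently of $\lambda$, with
$$\sqrt n\,\big(|\xi_{i_0}-\xi_\infty|+c_0|\xi_{i_0}-\xi_{i_0-1}|\big)<\eta.$$
When $\|R\|=\ell_1$, the limiting map in (19) sends $\zeta S$ to $F(\zeta)S$. Step 1, Lemma 4 and induction on $i\le i_0$ therefore give
$$\lambda_{k_1+i}=\mu\lambda,\qquad Y_{k_1+i}=\xi_iS+o(1),\qquad \|R_{k_1+i}-R_{k_1+i-1}\|=O(\lambda).$$
Hence $k_2=k_1+i_0$ is $\mu\lambda$-trapped.

**Step 4: summation.** For a small grid value $\lambda$, the starting pairs for which the index $1$ is $\lambda$-trapped form a nonempty open set. These sets shrink to $(u^*,u^*)$ as $\lambda\to0$. From such a pair, Steps 2 and 3 repeat forever.

The $j$th repetition lasts a number of iterations of order $\mu^{-j}/\lambda$ and uses steps of order $\mu^j\lambda$. Thus $\lambda_k\asymp1/k$. Throughout, the coordinates stay in a fixed compact set with $R\ne0$. The remaining estimates follow from (17) and Lemma 4(c). ∎

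**Remark 4.** On these trajectories $\|u_k-u^*\|\asymp\|w_k-v_k\|^\nu$. A small residual $\|w_k-v_k\|$ can therefore greatly understate the error.

The next result shows that slow convergence can be the typical local behavior. Define
$$\chi=\min\{\|(0,Y)+KR\|:\ \|Y\|=1,\ \|R\|\le s/\sigma\}.$$
Clearly $1-s\|K\|/\sigma\le\chi\le1$. Since $K_T$ is invertible, $\chi$ also has a positive lower bound independent of $s$ and $\sigma$.

**Theorem 4.** *Assume (A1), (A2) and $\vartheta_k\equiv0$. Consider FBF under the condition*
$$\max_{0\le q\le\chi}q^2(1-q^2)^\nu<\chi^2(\mu\sigma)^{2\nu},\tag{25}$$
*or IFB under the conditions*
$$\gamma<1,\qquad (1-\mu^2\sigma^2)\,n^{1-\nu}<\chi^2(1-\gamma)^{2\nu}.\tag{26}$$
*For each $\Lambda\ge1$, every starting point $u_1=u^*+(x,y)\ne u^*$ sufficiently close to $u^*$ with $\|x\|/\Lambda\le\|y\|\le\Lambda\|x\|$ gives*
$$\|u_k-u^*\|\asymp k^{-1/p},$$
*with constants depending on $u_1$. In particular, the starting points with this rate have Lebesgue density one at $u^*$.*

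*Proof.* **Step 1: estimates for one iteration.** At $u=u^*+(x,y)$ with $y\ne0$, let $\lambda$ be the accepted step and put
$$H=\kappa\|h(y)\|,\qquad q=\sigma\|r(u)\|/H,\qquad z=\lambda H/\|y\|.$$
Fix $q_1<\chi$ so close to $\chi$ that (25), respectively (26), still holds with $q_1^2$ in place of $\chi^2$ on the right. All $o(1)$ terms below are uniform as $u\to u^*$ with $q\le q_1$. By (III), $\|y\|=o(H)$.

Lemma 2 and the acceptance of $\lambda$ give $\chi^2-o(1)\le q^2+\sigma^2/z^2$. Hence
$$z\le C,\qquad \lambda\le C\|y\|^{1-\nu}.\tag{27}$$
In particular, $\lambda=o(1)$, so $\lambda/\mu$ was tried and rejected. Lemma 2 now gives
$$q^2+\mu^2\sigma^2/z^2\le1+o(1).\tag{28}$$
Thus $z\asymp1$ and $\|e\|\asymp\|y\|$. With $D=y-\lambda\kappa h(y)$, we obtain
$$\phi=(e_T,D)+o(\|y\|),\qquad y^+=y-\omega D+o(\|y\|).$$
Since $r$ is Lipschitz near $u^*$, also $\sigma\|r(u^+)\|\le(q+o(1))H$.

We next show that
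$$\omega\le1\quad\Longrightarrow\quad H^+\ge(z^{\omega\nu}-o(1))H.\tag{29}$$
For $y_i\ne0$ put $z_i=\lambda\kappa|y_i|^{\nu-1}$ and $\pi_i=|y_i|^{2\nu}/\|h(y)\|^2$. Then $\sum\pi_i=1$ and $\sum\pi_iz_i^{-2}=z^{-2}$. The arithmetic–geometric mean inequality gives
$$|y_i-\omega D_i|=(1-\omega+\omega z_i)|y_i|\ge z_i^\omega|y_i|.$$
By Jensen's inequality,
$$\frac{\|h(y-\omega D)\|^2}{\|h(y)\|^2}\ge\sum_i\pi_i(z_i^{-2})^{-\omega\nu}\ge z^{2\omega\nu}.$$
The Hölder continuity of $h$ now yields (29).

**Step 2: the region $\{y\ne0,\ q\le q_1\}$ is invariant near $u^*$.** For FBF, $\omega=1$. By (28), (29) and the choice of $q_1$,
$$(q^+)^2\le q^2(1-q^2)^\nu(\mu\sigma)^{-2\nu}+o(1)\le q_1^2.$$

For IFB, choose $z_*>1$ with $(1-\mu^2\sigma^2/z_*^2)n^{1-\nu}<q_1^2(1-\gamma)^{2\nu}$. We have $\delta=\delta_0+o(1)$, where
$$\delta_0=\frac{\|e_T\|^2+\langle y,D\rangle}{\|e_T\|^2+\|D\|^2}.$$

Suppose first that $z\ge z_*$. Then $\|y-D\|=z\|y\|\ge\|y\|$, so
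$$\langle y,D\rangle-\|D\|^2=\langle y-D,y\rangle-\|y-D\|^2\le0.$$
Hence $\delta_0\le1$ and $c\le\omega\le1$. By (29), $q^+\le q_1z_*^{-c\nu}+o(1)\le q_1$.

Suppose instead that $z<z_*$. The inequalities $\langle y,D\rangle\le\|y\|^2$ and $\langle y,D\rangle^2\le\|y\|^2\|D\|^2$ give $\delta_0\langle y,D\rangle\le\|y\|^2$. Taking the inner product of $y^+$ with $y$ yields $\|y^+\|\ge(1-\gamma-o(1))\|y\|$. By (III) and (28),
$$(q^+)^2\le(1-\mu^2\sigma^2/z_*^2)\,n^{1-\nu}(1-\gamma)^{-2\nu}+o(1)\le q_1^2.$$

In each case $H^+>0$, so the region is invariant. A starting point as in the theorem has $\|r(u_1)\|=O(\|y\|)=o(H)$ and therefore lies in it. By Lemma 3, the iterates stay as close to $u^*$ as $u_1$ is. Thus (27) holds at every iteration.

**Step 3: the rate.** Since $y^+=(e-\omega\phi)_Z$, (15) gives $\|y^+\|\le\theta_1\|e\|$ for a fixed $\theta_1<1$. If $\|y\|\le\Lambda\|x\|$, then (11), Lemma 2 and (27) yield
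$$\|x^+-x\|\le C\|y\|^{1-\nu}\|x\|,\qquad \|y^+\|\le\theta_1\|y\|+C\|y\|^{1-\nu}\|x\|.\tag{30}$$
Close to $u^*$, these inequalities preserve both $x\ne0$ and $\|y\|\le\Lambda\|x\|$. For $\psi_k=\|y_k\|/\|x_k\|^{1/\nu}$ they give
$$\psi_{k+1}\le\theta_2\psi_k+C\psi_k^{1-\nu},\qquad \theta_2<1.$$
Hence $\psi_k$ is bounded, and (30) implies
$$\|x_{k+1}\|\ge(1-C\|x_k\|^p)\|x_k\|.$$
By Theorem 1, $x_k\to0$. Thus $\|x_{k+1}\|^{-p}\le\|x_k\|^{-p}+C$ for large $k$, and $\|x_k\|\ge ck^{-1/p}$. Theorem 1 gives the reverse estimate.

Finally, the proportion of a ball around $u^*$ occupied by the cone $\|x\|/\Lambda\le\|y\|\le\Lambda\|x\|$ tends to one as $\Lambda\to\infty$. ∎

**Remark 5.** For a given instance and any $s$, condition (25) holds once $\mu\sigma$ is close enough to one. So does (26), for each $\gamma<1$. Moreover, the left side of (25) is at most $\nu^\nu/(1+\nu)^{1+\nu}<4^{-\nu}$. Hence (25) also holds whenever $\mu\sigma\ge1/2$ and $s$ is sufficiently small.

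## 5 Computational Examples

This section verifies Assumption 2 by direct calculation.

**Example 1 (the parameters of [2]).** The experiments in [2] use $s=1$, $\mu=0.5$, $\sigma=0.9$, $\gamma=1.9$ and $\vartheta_k=\vartheta\sqrt k/(k+5)$, with $\vartheta<19^{-5}$. Conditions (A3) and (A4) hold, and $\bar\vartheta=0$.

Let $\alpha=3/2$. Then $\xi_0=4$ and $P^2=76/81$, and (B2) becomes
$$0.76+0.2025\,\zeta^2<|\zeta|<0.76+0.81\,\zeta^2.$$
The right inequality holds for all $\zeta$. The left one is equivalent to $76/81<|\zeta|<4$, where $76/81<0.9383$. The first steps of (22) are as follows; the first row is exact and the others are rounded.

| $i$ | $\xi_i$ | $D$ | $(P^2+\xi_iD)/(P^2+D^2)$ | $\xi_{i+1}$ |
|---|---|---|---|---|
| 0 | $4$ | $2$ | $1.81$ | $-2.878$ |
| 1 | $-2.878$ | $-1.181533$ | $1.858689$ | $1.294596$ |
| 2 | $1.294596$ | $0.156793$ | $1.185281$ | $0.941493$ |

In particular, $0.941<\xi_3<0.942$. For $0.94\le\xi<1$ we have $0<-D=\sqrt\xi-\xi\le(1-\xi)/2$, and the fraction in (22) lies in $(0,1)$. Therefore
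$$\xi<F(\xi)\le\xi+0.95(1-\xi)<1.$$
The sequence increases from $\xi_3$ to $1$. Assumption 2 holds, with $\tau>1-0.76/0.941>0.19$.

Thus every nondegenerate instance of (7) with $\alpha=3/2$ and $|T|\le0.15\,d$ has an open set of starting pairs for which IFB has $\|u_k-u^*\|\asymp1/k$. With the same parameters, TWIN converges linearly from every starting pair.

**Example 2 (strongly monotone $\mathcal A$).** Take $d=7$, $\alpha=3/2$, $\rho=\beta=\kappa=1$ and $\mathcal G\equiv(-3,0,\dots,0)$. Then $u^*=(1,0,\dots,0)$, the instance is nondegenerate, and $|T|/n=1/6<0.19$. With the parameters of Example 1, Theorem 3 gives trajectories with $\lambda_k\asymp1/k$ and $\|u_k-u^*\|\asymp1/k$.

The same holds for every sufficiently small constant inertia. Indeed, finitely many terms of (22) depend continuously on $\bar\vartheta$, and the scalar case of the estimate in Lemma 5 controls the rest. Hence the step bound of [2, Proposition 3], and the linear convergence deduced from it, both fail.

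**Example 3 (any exponent and any relaxation).** Let $\bar\vartheta=0$, $\nu<\sigma^2$ and $\gamma<\min\{2,\sigma^2/(\sigma^2-\nu)\}$. Then Assumption 2 holds for all $\mu$ close enough to one.

To see this, write $\xi_0=1+\epsilon$ and $\theta=1-\gamma(1-\nu)$. Since $F(1)=1$ and $F'(1)=\theta\in(-1,1)$, for small $\epsilon$ we have $\xi_i\to1$ and $\xi_i=1+\theta^i\epsilon+O(\epsilon^2)$ uniformly in $i$. At $\zeta=1+t\epsilon$, the two gaps in (B2) are
$$2\epsilon(\sigma^2-\nu)(1-t)+O(\epsilon^2),\qquad 2\epsilon\big[(1-\sigma^2)\nu+(\sigma^2-\nu)t\big]+O(\epsilon^2).$$
Both leading coefficients are positive for $\min\{\theta,0\}\le t\le|\theta|$, the second because $\gamma<\sigma^2/(\sigma^2-\nu)$. This proves (B2).

If $\nu<\sigma^2\le2\nu$, every $\gamma\in(0,2)$ is covered. Also $\tau\to\sigma^2$ as $\mu\to1$. Under (A1)–(A3), Theorem 3 therefore applies whenever $|T|<\sigma^2n$ and $\mu$ is close enough to one.

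## 6 Conclusion

Under Assumption 1, the inertial contraction-type method and Tseng's method have complexity $\Theta(\varepsilon^{-(2-\alpha)/(\alpha-1)})$ on every nondegenerate instance of (8). The Hölder bound thus cannot be improved by passing to generic data, although one more resolvent per iteration gives linear convergence. Theorems 3 and 4 show, under their parameter conditions, that this slow rate is attained by open and density-one sets of trajectories. We have not proved a single-trajectory bound for all parameters. In particular, it remains open whether slow starting points have density one for IFB with $\gamma\ge1$.
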